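# Counterfactual Fairness Is Demographic Parity for Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness compares a person with a version of that person who is never observed, so it matters what the definition says about data. Rosenblatt and Witter argued that it says little more than demographic parity. We determine what it says about groups when a causal diagram is given. The diagram defines *families* of synthetic individuals who share some features and redraw the rest. *Family parity* asks that the joint law of a family's predictions be the same in every protected group. We prove three results.

1. In every diagram, hidden confounding included, counterfactual fairness implies family parity and implies no stronger stable criterion of group fairness.
2. In transitive diagrams, family parity is equivalent to counterfactual fairness in some causal model that fits the data. This holds for arbitrary features and any number of groups. In every other diagram, no parity criterion is equivalent.
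3. In every diagram without hidden confounding, if the mechanisms are atomless, family parity is all that finitely many experiments can test.

As an application, we characterize when a counterfactually fair predictor can preserve the order of individuals within groups.

## 1 Introduction

When an algorithm decides on loans or admissions, someone must be able to check whether it is fair. Group criteria such as demographic parity can be checked, but they allow arbitrary treatment of individuals. Counterfactual fairness (Kusner et al. 2017) protects individuals, but it refers to structural equations that data cannot identify.

Rosenblatt and Witter (2023) argued that the two notions nearly coincide. Given a predictor with demographic parity, they declare its output to be the latent variable. Silva (2024) objected that such a variable has no causal meaning. Behind this exchange is a precise question. Suppose we know the causal diagram and the distribution of the data, but not the structural equations. Which predictors could be counterfactually fair?

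Demographic parity is not the answer. Take two causally unrelated fair bits. Suppose one group is judged on the first bit and the other group on the second. Demographic parity holds, but in every model a person's two potential predictions are independent. We can detect this without counterfactuals. Two "siblings" who share the first bit and redraw the second always get the same prediction in one group, and only half the time in the other. We show that comparisons of this kind, on larger families, give the full answer.

### Preliminaries and Notation

The protected attribute $A$ takes finitely many values, each with positive probability. The features $X=(X_v)_{v\in V}$, with $V$ finite, are real valued. Every standard Borel space embeds in $\mathbb R$, so this covers discrete, continuous and vector features. A predictor is $\hat Y=f_A(X)\in[0,1]$ for Borel functions $f_a$.

A *diagram* $G$ on $V$ has acyclic directed edges $u\to v$, and bidirected edges $u\leftrightarrow v$ that mark hidden confounding. A *model* with diagram $G$ has a latent variable $U_e$ for each nonempty clique $e$ of bidirected edges, singletons included. The latent variables are independent and uniform, and
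$$X_v(a)=F_v\big(a,\,X_{\mathrm{pa}(v)}(a),\,(U_e)_{e\ni v}\big),\qquad \hat Y(a)=f_a(X(a)).$$
We observe $X=X(A)$. As in Rosenblatt and Witter (2023), $A$ is independent of the latent variables. It may affect every feature.

A *profile* is a pair $p=(\mu,f)$ of a feature distribution that can arise under $G$ and a Borel function $f:\mathbb R^V\to[0,1]$. Group $a$ has the profile $p_a=(\mu_a,f_a)$, where $\mu_a$ is the law of $X$ given $A=a$. A model is *compatible* with these profiles if $X(a)\sim\mu_a$ for every $a$.

Write $u\rightsquigarrow v$ if $u=v$, $u\to v$ or $u\leftrightarrow v$. We call $G$ **transitive** if this relation is transitive. In any diagram, let $\preceq$ be its transitive closure. A **block** is an equivalence class under the relation "$u\preceq v$ and $v\preceq u$". The blocks form a partially ordered set $P$. Without hidden confounding, the blocks are the single features, ordered by ancestry.

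Each clique lies inside one block. Solving the equations within blocks therefore puts every model in the form
$$X_b(a)=F_b\big(a,X_{<b}(a),U_b\big),\qquad b\in P,\tag{1}$$
with independent uniform $U_b$. We write $\hat Y(a)=g_a\big((U_b)_{b\in P}\big)$ and call $g_a$ the *reduced form*.

If $G$ is transitive, acyclicity forces each block to be a clique, and $u\to v$ whenever the block of $u$ is strictly below that of $v$. So for transitive $G$, every system (1) is a model with diagram $G$.

### Fairness Definitions

**Definition 1 (Counterfactual Fairness).** A model $M$ is *fair* if $\hat Y(a)=\hat Y(a')$ almost surely for all $a,a'$. For two groups, its *unfairness* is $\operatorname{unf}(M)=\mathbb E|\hat Y(0)-\hat Y(1)|$.

Since $\hat Y$ is a function of $(X,A)$, this is the definition of Kusner et al. (2017); see Fawkes and Evans (2023). Our quantitative statements concern two groups.

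**Definition 2 (Family).** Let $\mathbb N=\{0,1,\dots\}$. A *member* is an index $\alpha\in\mathbb N^P$. A *slot* is a pair $(b,\beta)$, where $b\in P$ and $\beta$ assigns a number in $\mathbb N$ to each block $c\le b$. Given a profile $(\mu,f)$, fill the slots from the bottom of $P$ upward. Slot $(b,\beta)$ receives a fresh draw
$$X_b^\beta\sim\mu\big(\,\cdot\mid X_{<b}=(X_c^{\beta_{\le c}})_{c<b}\big).$$
Member $\alpha$ has features $(X_b^{\alpha_{\le b}})_{b\in P}$ and prediction $Y^\alpha$, the value of $f$ on these features. The *family law* is the joint law of all the $Y^\alpha$.

The family law depends only on the diagram and the profile. It can also be generated from any model that produces $\mu$. Give each slot an independent uniform *noise* $\xi_b^\beta$ and apply (1). If $g$ is the reduced form, then
$$Y^\alpha=g(\xi^\alpha),\qquad \xi^\alpha=(\xi_b^{\alpha_{\le b}})_{b\in P}.\tag{2}$$

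**Definition 3 (Family Parity).** A predictor satisfies *family parity* if all groups have the same family law. For two groups and $[n]=\{0,\dots,n-1\}$, let
$$\Delta_n=\min\ \mathbb E\ \frac1{n^{|P|}}\sum_{\alpha\in[n]^P}|Y^\alpha(0)-Y^\alpha(1)|,$$
where the minimum is over couplings of the two groups' arrays. The *family disparity* is $\Delta=\sup_n\Delta_n$.

Thus $\Delta$ is a pseudometric on profiles, and it vanishes exactly under family parity. Its first term $\Delta_1$ is the usual Wasserstein measure of demographic disparity.

More generally, a *parity criterion* computes some statistic $\Phi(p_a)$ of each group separately and requires the values to be equal. Demographic parity uses the law of one prediction, and family parity uses the family law.

### Our Contributions

We begin with the question that Rosenblatt and Witter asked, now with the diagram held fixed.

> Is counterfactual fairness a criterion of group fairness in disguise?

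For transitive diagrams it is. A fair compatible model exists if and only if family parity holds (Theorems 4 and 7). The model we construct generates the entire feature distribution and respects the diagram. For every other diagram, no parity criterion characterizes the existence of a fair model (Theorem 11). This raises a second question.

> In an arbitrary diagram, how much group fairness does counterfactual fairness imply?

It implies exactly family parity. The disparity $\Delta$ is the largest pseudometric on profiles that is a lower bound on unfairness (Theorem 8). This covers all patterns of hidden confounding.

> Could an auditor who may run any experiment refute counterfactual fairness in some other way?

Without hidden confounding and with atomless mechanisms, the answer is no, even if the diagram is not transitive. Experiments can certify unfairness up to $\Delta$ and no further (Theorem 12).

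These results concern what evidence can rule out. As Silva (2024) stresses, a predictor that is fair in some compatible model need not be fair in the true one.

**Outline.** Section 2 proves the equivalence for transitive diagrams. Section 3 treats all diagrams. Section 4 studies audits and order-preserving predictors.

### Related Work

The observable consequences of counterfactual fairness studied so far are mainly conditional independences (Fawkes, Evans and Sejdinovic 2022; Fawkes and Evans 2023; Anthis and Veitch 2023). Family parity is in general strictly stronger than demographic parity, as the opening example shows. De Lara et al. (2024) obtain a fair coupling from demographic parity when no diagram constrains the coupling. Generali Lince et al. (2026) reduce counterfactual fairness to conditional parity in one specific structural model. Wu, Zhang and Wu (2019) bound unidentified counterfactual effects for discrete variables.

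Cheridito and Eckstein (2023) study couplings adapted to a graph. Their couplings may look at the parents in both worlds, while a structural equation sees only its own world. Meeting this stricter requirement is a main difficulty in Theorem 4.

Families are DAG-exchangeable arrays in the sense of Jung et al. (2021), who prove a representation theorem for such arrays. Two-member families are the pick-freeze designs of sensitivity analysis (see Gao and Zhao 2024). Copying latent variables is also the idea of the inflation technique (Wolfe, Spekkens and Fritz 2019).

For unrelated blocks, Theorem 4 is essentially the uniqueness theorem for exchangeable arrays and graphons (Hoover 1979; Kallenberg 2005, Chapter 7; Borgs, Chayes and Lovász 2010). For totally ordered blocks, the family law is essentially the adapted distribution of Hoover and Keisler (1984). We know of no such uniqueness theorem for a general partial order. Our proof borrows from this literature the idea of using the rest of the array as a reference frame.

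Lemma 9 adapts the sampling argument for graphons (Lovász 2012). Lemma 10 uses a commutator trick from reversible computing (Ben-Or and Cleve 1992; Barenco et al. 1995). Theorem 12 is in the spirit of the impossibility theorem of Shah and Peters (2020).

## 2 Family Parity Is Counterfactual Fairness

**Theorem 4.** *Let $G$ be transitive. If the profiles $(p_a)$ satisfy family parity, then some compatible model is fair.*

We will generate one array of predictions for all groups and fill in each group's features behind it. Member $0=(0,\dots,0)$ will be the real individual, and all other members will become constants in the structural equations. This requires two lemmas about a single family, generated as in (2).

A *down-set* is a set $D\subseteq P$ that contains every block below any of its elements. An example is ${\downarrow}b=\{c:c\le b\}$. The *overlap* of a member $\alpha$ is the largest down-set on which $\alpha$ vanishes. It is the set of blocks at which $\alpha$ has the same slot as member $0$. The overlap of a slot $(b,\beta)$ is the largest down-set inside ${\downarrow}b$ on which $\beta$ vanishes. If $\alpha$ has overlap $D$, then its slot at $b$ has overlap $D\cap{\downarrow}b$.

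Let $\mathbf X_D$ and $\mathbf Y_D$ be the arrays of features and predictions with overlap exactly $D$. Let $\mathbf X_{\subset D}$ and $\mathbf Y_{\subset D}$ collect those whose overlap is a proper subset of $D$. Three facts follow from the definitions.

- **(a)** $\mathbf Y_D$ is a function of $(\mathbf X_{\subset D},\mathbf X_D)$. Hence $\mathbf Y_{\subset D}$ is a function of $\mathbf X_{\subset D}$.
- **(b)** $\mathbf X_D$ is a function of $\mathbf X_{\subset D}$ and the noises with overlap exactly $D$.
- **(c)** The feature $X_b^0$ of member $0$ is an entry of $\mathbf X_{{\downarrow}b}$.

**Lemma 5.** *For every down-set $D$, the conditional law of $\mathbf Y_D$ given $\mathbf X_{\subset D}$ equals its conditional law given $\mathbf Y_{\subset D}$.*

*Proof.* Assume $D\neq\emptyset$, as otherwise there is nothing to prove. For a down-set $E$, let $\mathcal F_E$ be the $\sigma$-algebra generated by the noises with overlap contained in $E$. Let $\mathcal G_E\subseteq\mathcal F_E$ be generated by the predictions with overlap contained in $E$. We ignore null sets.

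Below, $m$ and $i$ range over the maximal elements of $D$. Every down-set properly contained in $D$ lies in some $D\setminus m$. Therefore
$$\bigvee_m\mathcal G_{D\setminus m}=\sigma(\mathbf Y_{\subset D})\subseteq\sigma(\mathbf X_{\subset D})\subseteq\bigvee_m\mathcal F_{D\setminus m}.\tag{3}$$
Fix $m$. Let $\mathcal K=\bigvee_{i\ne m}\mathcal H_i$, where each $\mathcal H_i$ is either $\mathcal F_{D\setminus i}$ or $\mathcal G_{D\setminus i}$.

*Claim.* If $\chi$ is bounded and $\mathcal G_D\vee\mathcal K$-measurable, then $\mathbb E[\chi\mid\mathcal F_{D\setminus m}]$ is $\mathcal G_{D\setminus m}\vee\mathcal K$-measurable.

By approximation in $L^2$, we may assume that $\chi$ is a function of finitely many of the generating predictions and noises. Take $k$ larger than every index entry involved. Define $\chi_k$ by changing coordinate $m$ from $0$ to $k$ in each member or slot whose overlap contains $m$. This removes $m$ from the overlap and adds nothing to it. So $\chi_k$ is $\mathcal G_{D\setminus m}\vee\mathcal K$-measurable.

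Among the noises on which $\chi$ depends, this change keeps those in $\mathcal F_{D\setminus m}$. It replaces the others by fresh copies, which are disjoint for different $k$. By the law of large numbers, the averages of the $\chi_k$ converge in $L^2$ to $\mathbb E[\chi\mid\mathcal F_{D\setminus m}]$. This proves the claim.

Now let $\varphi$ be a bounded function of $\mathbf Y_D$, and put $\psi=\varphi-\mathbb E[\varphi\mid\mathbf Y_{\subset D}]$. Suppose that $\mathbb E[\psi\mid\mathcal G_{D\setminus m}\vee\mathcal K]=0$. For a bounded $\mathcal K$-measurable $Z$, let $W=\mathbb E[\psi Z\mid\mathcal F_{D\setminus m}]$. By the claim, $ZW$ is $\mathcal G_{D\setminus m}\vee\mathcal K$-measurable, so
$$\mathbb E[W^2]=\mathbb E[\psi ZW]=0.$$
Thus $\psi$ is orthogonal to $ZZ'$ for every bounded $\mathcal F_{D\setminus m}$-measurable $Z'$. It follows that $\mathbb E[\psi\mid\mathcal F_{D\setminus m}\vee\mathcal K]=0$.

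We start with $\mathbb E[\psi\mid\bigvee_m\mathcal G_{D\setminus m}]=0$, and we have just shown that one $\mathcal G$ at a time can be replaced by the corresponding $\mathcal F$. Hence $\mathbb E[\psi\mid\bigvee_m\mathcal F_{D\setminus m}]=0$. By (3), $\mathbb E[\psi\mid\mathbf X_{\subset D}]=0$. ∎

For $D={\downarrow}b$, define the *type* $T_b$ to be the conditional law of $\mathbf Y_D$ given $(\mathbf X_{\subset D},X_b^0)$. It is a random probability measure.

**Lemma 6.** *There is a Borel map $\tau_b$, the same for all profiles, such that $T_b=\tau_b(\mathbf Y_{{\downarrow}b})$ almost surely.*

*Proof.* Let $\alpha$ have overlap $D={\downarrow}b$. Adding $k$ to every coordinate $c>b$ gives another member with overlap $D$. Its features at the blocks that are not strictly above $b$ are unchanged, and they are entries of $(\mathbf X_{\subset D},X_b^0)$. Its other features are computed from these and from noises independent of $(\mathbf X_{\subset D},X_b^0)$.

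Let $\varphi$ be a continuous function of finitely many entries of $\mathbf Y_D$, with all index entries less than $N$. Its shifts by $k=0,N,2N,\dots$ use disjoint sets of those noises. They are therefore conditionally independent and identically distributed, and their averages converge almost surely to $\int\varphi\,dT_b$. Countably many such $\varphi$ determine a probability measure. So $T_b$ is recovered from $\mathbf Y_D$ by a fixed Borel rule. ∎

*Proof of Theorem 4.* Any conditional law on a standard Borel space can be sampled as a Borel function of the conditioning variables and an independent uniform variable. Take independent uniform variables $\omega_D,\omega'_D$ for each down-set and $U_b,U'_b$ for each block. Let $\omega$ denote all of the $\omega_D$ and $\omega_D'$.

We process the down-sets in an order that extends inclusion. At stage $D$ we generate an array $\mathbf X_D(a)$ for each group, and one array $\mathbf Y_D$ for all groups. The conditional laws below are those of the true family of group $a$.

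If $D$ is not of the form ${\downarrow}b$:

1. Use $\omega_D$ to sample $\mathbf Y_D$ given $\mathbf Y_{\subset D}$.
2. For each $a$, use $\omega'_D$ to sample $\mathbf X_D(a)$ given $(\mathbf X_{\subset D}(a),\mathbf Y_D)$.

If $D={\downarrow}b$:

1. Use $U_b$ to sample $T_b$ from the law of $\tau_b(\mathbf Y_D)$ given $\mathbf Y_{\subset D}$.
2. For each $a$, use $U'_b$ to sample $X_b^0(a)$ given $(\mathbf X_{\subset D}(a),T_b)$.
3. Use $\omega_D$ to sample $\mathbf Y_D$ from the measure $T_b$.
4. For each $a$, use $\omega'_D$ to sample $\mathbf X_D(a)$ given $(\mathbf X_{\subset D}(a),X_b^0(a),\mathbf Y_D)$.

In both cases, step 1 depends only on the family law. By family parity, one sampling rule serves all groups.

*The predictions agree.* Fix $a$. By Lemmas 5 and 6, step 1 uses the correct conditional law given $\mathbf X_{\subset D}(a)$. Step 3 is correct by the definition of $T_b$, and the other steps are correct by construction. By (b), further conditioning on earlier stages changes nothing. By induction, $(\mathbf X(a),\mathbf Y)$ has the law of group $a$'s family together with its predictions. Writing $X(a)$ for the features of member $0$, we obtain
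$$f_a(X(a))=Y^0\quad\text{almost surely, for every }a.\tag{4}$$

*Each equation sees only its own world.* We claim that $\mathbf X_D(a)$ and $\mathbf Y_D$ are almost surely functions of $\omega$ and $(X_c(a))_{c\in D}$. Use induction on $D$. When $D$ is not of the form ${\downarrow}b$, only $\omega$ is used. When $D={\downarrow}b$, the type $T_b$ is almost surely a function of $(\mathbf X_{\subset D}(a),X_b(a))$ by its definition, and steps 3 and 4 use only $\omega$. This proves the claim.

The down-sets properly contained in ${\downarrow}b$ consist of blocks strictly below $b$. So steps 1 and 2 give Borel functions $F_b$ with
$$X_b(a)=F_b\big(a,X_{<b}(a),U_b,U'_b,\omega\big)\quad\text{almost surely.}\tag{5}$$

*We may fix $\omega$.* Condition on $\omega$ and on $(U_c,U_c')$ for all $c\ne b$. Steps 1 and 2 then give $X_b(a)$ the law of $X_b^0$ given $\mathbf X_{\subset{\downarrow}b}$. This law is $\mu_a(\cdot\mid X_{<b}(a))$, because the noise of slot $(b,0)$ is independent of $\mathbf X_{\subset{\downarrow}b}$. Hence, given $\omega$, the vector $X(a)$ has law $\prod_b\mu_a(dx_b\mid x_{<b})$, which equals $\mu_a$ by (1).

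By Fubini's theorem, there is a value of $\omega$ for which this holds for every $a$, and for which (4) and (5) hold almost surely. With that value fixed, (5) has the form (1). Since $G$ is transitive, it is a model with diagram $G$. It is compatible, and it is fair by (4). ∎

The converse holds in every diagram.

**Theorem 7.** *In any diagram, a fair model satisfies family parity. For two groups, every compatible model has $\operatorname{unf}(M)\ge\Delta$.*

*Proof.* Generate the families of all groups by (2), using the reduced forms of $M$ and the same noises. For each member $\alpha$, the vector $(Y^\alpha(a))_a$ has the law of $(\hat Y(a))_a$. So the arrays agree almost surely if $M$ is fair. In general, this coupling has cost $\operatorname{unf}(M)$ in Definition 3. ∎

With a single block, the members are independent and family parity is demographic parity. This is the case in the law school model, where hidden knowledge confounds all the features. For that diagram, the claim of Rosenblatt and Witter holds with a full generative model.

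## 3 No Stronger Group Criterion Follows

A diagram that is not transitive has fewer models, so one might expect counterfactual fairness to imply more parity. We show that it does not.

**Theorem 8.** *Let $G$ be any diagram, and let $\eta$ be continuous and nondecreasing with $\eta(0)=0$. Let $d$ be a pseudometric on profiles such that $d(p_0,p_1)\le\eta(\operatorname{unf}(M))$ for all pairs of profiles and all compatible models $M$. Then*
$$d(p_0,p_1)\le\eta\big(\Delta(p_0,p_1)\big).$$

Call a parity criterion *stable* if its statistic takes values in a metric space and the distance between the two groups' statistics satisfies this hypothesis. Theorem 8 says that every stable criterion is implied by family parity. Taking $\eta(t)=t$ and using Theorem 7, we see that $\Delta$ is the largest pseudometric that bounds unfairness from below.

The proof uses two lemmas. A *relabeling of order $n$* is a bijection $r$ of $[n]^P$ of the form $r(\alpha)_b=\pi_{b,\alpha_{<b}}(\alpha_b)$, where each $\pi_{b,\alpha_{<b}}$ is a permutation of $[n]$. It acts on $[0,1)^P$ by translating the cells of the grid:
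$$\theta(w)=\big(r(\lfloor nw\rfloor)+nw-\lfloor nw\rfloor\big)/n.$$
The coordinate $\theta(w)_b$ depends only on $w_{\le b}$. For fixed $w_{<b}$, it is uniform when $w_b$ is uniform.

**Lemma 9.** *Let $g_0,g_1:[0,1)^P\to[0,1]$ generate families by (2) with disparity $\Delta$. For every $\varepsilon>0$, there are relabelings $\theta_0,\theta_1$, of order a power of two, with $\|g_0\circ\theta_0-g_1\circ\theta_1\|_1\le\Delta+\varepsilon$.*

*Proof.* Generate a family from one function $g$. For $\alpha\in[n]^P$, let $r(\alpha)_b$ be the rank of $\xi_b^{\alpha_{\le b}}$ among the $n$ noises at $b$ that have the same $\alpha_{<b}$. This defines a random relabeling $\theta$.

Let $w$ be uniform and independent of $\xi$. Both $\theta(w)$ and $\xi^{\lfloor nw\rfloor}$ are uniform on the cube. Their distance tends to zero in probability as $n\to\infty$, because a noise with value $t$ has a $\mathrm{Binomial}(n-1,t)$ rank. Therefore
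$$\mathbb E\,\big|g(\theta(w))-Y^{\lfloor nw\rfloor}\big|\to0.$$
This is immediate for uniformly continuous $g$, and it follows for general $g$ by approximation in $L^1$.

Now couple the two groups' noises so that their predictions attain $\Delta_n$. By the triangle inequality, $\mathbb E\|g_0\circ\theta_0-g_1\circ\theta_1\|_1\le\Delta_n+o(1)$. Take $n$ to be a large power of two and choose a realization. ∎

Call two profiles *linked* if some compatible model is fair. Call them *connected* if a finite chain of links joins them.

Consider features that are independent and uniform on $[0,1)$, and view each as a string of fair bits. Interleaving the strings within each block gives a uniform point $w\in[0,1)^P$. For a function $g$ on this cube, let $p_g$ be the profile with these features and with prediction $g(w)$.

**Lemma 10.** *Every profile is linked to some $p_g$. Moreover, $p_g$ is connected to $p_{g\circ\theta}$ for every relabeling $\theta$ of order a power of two.*

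*Proof.* Take a model that generates the given profile, and assign each clique to one of its members. In a second group, let each feature display the interleaved bits of the latent variables assigned to it. These features are independent and uniform, and they determine the first group's prediction. Let $g$ compute that prediction. The resulting model is fair, which proves the first statement.

For the second statement, call a measure-preserving map $S$ of the bits *available* if $p_{g\circ S}$ is connected to $p_g$ for every $g$. Compositions of available maps are available. The *gate* $[s\oplus h]$ replaces the bit $s$ by $s\oplus h$, where $h$ is a Boolean function of finitely many other bits.

If some model has $X(1)$ uniform and $X(0)=S(X(1))$, then it is fair for $f_0=g$ and $f_1=g\circ S$, so $S$ is available. Such a model exists for the following gates.

- **(i)** Any gate whose bits all belong to one feature.
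- **(ii)** The gate $[s\oplus t]$, where $t$ belongs to $u$, $s$ belongs to $v$, and $u\to v$ or $u\leftrightarrow v$. If $u\to v$, the equation for $v$ reads $t$ from its parent. If $u\leftrightarrow v$, both features read their bits from $U_{\{u,v\}}$.

Next let $s$ belong to $v$, and let $t_1,\dots,t_k$ be distinct other bits that belong to features $\preceq v$. We claim that $[s\oplus t_1\cdots t_k]$ is available. We use induction on the sum of the $\rightsquigarrow$-distances from the features of the $t_j$ to $v$. If the sum is zero, (i) applies.

Otherwise, say that $t_1$ belongs to $u\neq v$. Let $u'$ be the next feature on a shortest path from $u$ to $v$, and let $t'$ be an unused bit of $u'$. The gate $S_1=[t'\oplus t_1]$ is available by (ii). The gate $S_2=[s\oplus t't_2\cdots t_k]$ is available by induction. Applying $S_2,S_1,S_2,S_1$ in turn restores $t'$ and adds to $s$ the bit
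$$t't_2\cdots t_k\ \oplus\ (t'\oplus t_1)t_2\cdots t_k=t_1t_2\cdots t_k.$$
This proves the claim. Every Boolean function is a sum of monomials modulo 2. So every gate whose target is in a block $b$, and whose other bits are in blocks $\le b$, is available.

Finally, a relabeling of order $2^k$ can be carried out one block at a time, from the top down. Each step permutes the first $k$ bits of one block, in a way that depends on the first $k$ bits of the lower blocks. Such a step is a product of transpositions of two strings that differ in one bit, each conditional on one value of the lower bits. Each of these transpositions is an available gate. ∎

*Proof of Theorem 8.* By Lemma 10, each $p_a$ is linked to some $p_{g_a}$. By Theorem 7, links preserve the family law, so $g_0$ and $g_1$ have disparity $\Delta(p_0,p_1)$. Choose $\theta_0,\theta_1$ by Lemma 9.

The pseudometric $d$ vanishes on linked pairs, and hence on connected pairs. So $d(p_0,p_1)=d(p_{g_0\circ\theta_0},p_{g_1\circ\theta_1})$. For the latter pair, the model with $X(0)=X(1)$ has unfairness at most $\Delta+\varepsilon$. Thus $d(p_0,p_1)\le\eta(\Delta+\varepsilon)$. Let $\varepsilon\to0$. ∎

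The same gates show that Theorem 4 covers every diagram that it could cover.

**Theorem 11.** *If $G$ is not transitive, there are two connected profiles for which every compatible model has unfairness $1/2$. Consequently, the existence of a fair compatible model is equivalent to some parity criterion if and only if $G$ is transitive.*

*Proof.* Choose $u\preceq v$ such that $u\rightsquigarrow v$ fails. In both groups, let $X_u$ and $X_v$ be independent fair bits, and let all other features be zero. Put $f_0=x_v$ and $f_1=x_u\oplus x_v$. These profiles are linked to $p_s$ and $p_{s\oplus t}$ respectively, where $s$ and $t$ are the first bits of $v$ and $u$. The gate $[s\oplus t]$ is available, so the two profiles are connected.

Take any compatible model. Let $L_u$ and $L_v$ be the latent variables attached to $u$ and $v$. They are independent, since $u\leftrightarrow v$ is absent. The parents of $v$ are almost surely zero, so $X_v(0)$ and $X_v(1)$ are functions of $L_v$. The only parent of $u$ that can be nonzero is $v$, so $X_u(1)=F(X_v(1),L_u)$ for some $F$.

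Compatibility forces $F(x,L_u)$ to be a fair bit for both values of $x$. Hence $X_u(1)$ is a fair bit independent of $L_v$. It follows that $\hat Y(0)\oplus\hat Y(1)=X_v(0)\oplus X_v(1)\oplus X_u(1)$ is a fair bit, and the unfairness is $1/2$.

Any statistic that agrees on linked profiles also agrees on these two profiles, which are not linked. So no parity criterion characterizes being linked. For transitive $G$, family parity does, by Theorems 4 and 7. ∎

## 4 Algorithms for Auditing and Ranking

### Measuring Unfairness

A parity criterion treats each group separately. An auditor need not do so, and may also run experiments. In this subsection $G$ has no bidirected edges, but it need not be transitive.

An *experiment* chooses a group $a$, a feature $v$ and a value $x$ for its parents. It returns $F_v(a,x,U_v)$ for a fresh individual. A sample from any observational or interventional distribution can be assembled from at most $|V|$ experiments.

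An *audit* knows $G$, $f_0$ and $f_1$. It performs at most $q$ adaptively chosen experiments, for some finite $q$, and outputs a number $L$. Fix $\delta\in(0,1)$. The audit is *valid* if $\Pr_M(L>\operatorname{unf}(M))\le\delta$ for every model $M$ with diagram $G$. No smoothness of the mechanisms is assumed. A model is *atomless* if $F_v(a,x,U_v)$ has no atoms for any $a$, $v$ and $x$.

**Theorem 12.** *Let $G$ have no bidirected edges.*

1. *For every $n$ and $\varepsilon>0$, some valid audit outputs $L\ge\Delta_n-\varepsilon$ with probability at least $1-\delta$ in every model.*
2. *In an atomless model, every valid audit outputs $L>\Delta$ with probability at most $\delta$.*
3. *Suppose a test based on $q$ experiments rejects with probability at most $\delta$ in every fair model. Then it rejects with probability at most $\delta$ in every atomless model that satisfies family parity.*

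*Proof.* For part 1, the members in $[n]^V$ can be simulated with finitely many experiments. On a compact cube, empirical measures converge in Wasserstein distance uniformly over the underlying law. So, with enough simulated families, the empirical value $\hat\Delta_n$ is within $\varepsilon/2$ of $\Delta_n$ with probability at least $1-\delta$. Output $L=\hat\Delta_n-\varepsilon/2$. Validity follows from Theorem 7.

For parts 2 and 3, let $M$ be atomless. We construct a random model with diagram $G$ that has unfairness at most about $\Delta$ and that the auditor cannot distinguish from $M$.

*A coupling of the groups.* Apply Lemma 9 to the reduced forms of $M$. For uniform $w\in[0,1)^V$, run group $a$'s equations on the latent variables $\theta_a(w)$. This gives features $H_v^a(w_{\le v})$ with two properties:

- Given $w_{<v}$, the feature $H^a_v$ has the law that $M$ prescribes for its parents' values.
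- The two groups' predictions differ by at most $\Delta+\varepsilon$ in expectation.

For part 3, take $H$ instead from Theorem 4, applied to the transitive closure of $G$. That diagram has the same order $P$, and so the same family laws. The first property then holds almost surely, and the two predictions are equal almost surely.

*The random model.* Draw noises $\xi$ for all slots with entries in $[N]$, and use them for both groups. Let $X_v^\beta(a)$ be the value of $H_v^a$ on the noises of the slot $(v,\beta)$ and its ancestors. Since $M$ is atomless, for fixed $a$ and $v$ these values are almost surely distinct.

A *configuration* for $v$ is an index $\gamma\in[N]^{\{u:u<v\}}$. Its parent values in group $a$ are $(X_u^{\gamma_{\le u}}(a))_{u\in\mathrm{pa}(v)}$. They determine $\gamma$, because every strict ancestor of $v$ is a parent or an ancestor of a parent.

Define a model $M_\xi$ whose latent variable at $v$ is a pair $(J_v,U_v)$, with $J_v$ uniform on $[N]$. If the input $x$ is the parent value of a configuration $\gamma$ in group $a$, the equation for $v$ returns $X_v^{(\gamma,J_v)}(a)$. Otherwise it returns $F_v(a,x,U_v)$. This model has diagram $G$.

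In $M_\xi$, both $X(0)$ and $X(1)$ are the features of the member $(J_v)_{v\in V}$. So $\operatorname{unf}(M_\xi)$ is the average of $|Y^\alpha(0)-Y^\alpha(1)|$ over $[N]^V$. Its mean is at most $\Delta+\varepsilon$. Its variance is at most $|V|/N$, because members that differ in every coordinate are independent. In part 3, $M_\xi$ is almost surely fair.

*The auditor cannot tell.* Run the audit on $M_\xi$ with $\xi$ random. Call a slot *used* once its value has been returned in either group. Let the *history* consist of the audit's own randomness, its answers so far, and the used slots with their noises. We maintain two properties: the used slots are closed under taking ancestors, and the unused noises are independent and uniform given the history.

Given the history, the value of an unused slot has no atoms. So the next query almost surely contains no such value. The history therefore determines whether the query matches a configuration, and a matched configuration consists of used slots.

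If there is no match, the answer has the same law as in $M$. If there is a match, $J_v$ points to an unused slot except with probability at most $q/N$. In that case the answer again has the same law as in $M$, and both properties persist. Hence the runs on $M$ and on $M_\xi$ can be coupled to agree except with probability $q^2/N$.

For a valid audit, Chebyshev's inequality now gives
$$\Pr\nolimits_M(L>\Delta+2\varepsilon)\le\delta+\frac{|V|}{N\varepsilon^2}+\frac{q^2}{N}.$$
Letting $N\to\infty$ and then $\varepsilon\to0$ proves part 2. In part 3, the rejection probability in $M$ is at most $\delta+q^2/N$ for every $N$. ∎

### Individual Predictions

Rosenblatt and Witter ask for fair predictors that keep the order of individuals within each group. Let $s_a$ be a possibly unfair score with an atomless law in each group. Let $R_a(x)$ be the quantile of $s_a(x)$ within group $a$. A predictor *preserves group ordering* if each $f_a$ is a strictly increasing function of $s_a$. Their quantile-matching benchmark has the form $f_a=h\circ R_a$.

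**Proposition 13.** *In any diagram, if an order-preserving predictor is fair in some compatible model, then the ranks $R_a$ satisfy family parity. If $G$ is transitive and the ranks satisfy family parity, then some compatible model makes every predictor $h\circ R_a$ fair.*

*Proof.* For an order-preserving predictor, $R_a(X(a))$ is the quantile of $\hat Y(a)$ in its own law. In a fair model, the variables $\hat Y(a)$ are almost surely equal, so their quantiles are too. Theorem 7 gives the first statement. The second is Theorem 4 applied to the ranks. ∎

The condition is easy to check in the linear Gaussian case without hidden confounding. The standardized score of group $a$ is $\sum_v c_{a,v}Z_v$, where $Z_v$ is the standard normal error of feature $v$ and $\sum_vc_{a,v}^2=1$. The rank is the normal distribution function applied to this sum.

Two members who share exactly the down-set $D$ have score covariance $\sum_{v\in D}c_{a,v}^2$. Comparing $D={\downarrow}v$ with $D={\downarrow}v\setminus\{v\}$ shows that family parity forces $c_{a,v}^2$ to be the same in every group. Conversely, if these squares agree, then changing the signs of the errors gives a model with diagram $G$ in which the ranks agree.

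So, in any such diagram, **an order-preserving fair predictor exists in some compatible model if and only if each feature's own error explains the same share of the score's variance in every group.** This imposes $|V|-1$ equations on each additional group. When they fail, quantile matching achieves demographic parity but is counterfactually unfair in every compatible model.

## 5 Conclusion

The group-level content of counterfactual fairness is demographic parity for the families that the causal diagram defines. Family parity is the strongest stable parity criterion that counterfactual fairness implies, and it characterizes the existence of a fair model exactly in the transitive diagrams. For atomless mechanisms without hidden confounding, it is also the limit of what experiments can test.

We have assumed throughout that the protected attribute is exogenous and may affect every feature. We leave open what experiments can certify under hidden confounding, and what replaces family parity for path-specific notions of fairness.
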